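# Optimal Convergence for Offloaded Fine-Tuning via Learned Sparse Projectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Offloaded fine-tuning saves communication by compressing an $m\times n$ gradient to a $d\times d$ matrix, using learned projectors with $r$ nonzeros per row. The existing convergence theorem assumes that these projectors have small relative error and that the error has small stable rank. It does not say when such projectors exist, or how the rate depends on $d$ and $r$.

In this paper, we remove both assumptions and determine the optimal rate. For smooth nonconvex losses, $\Theta(LF/(\rho\epsilon))$ iterations are necessary and sufficient to reach squared gradient norm $\epsilon$, where $L$ is the smoothness constant, $F$ is the initial gap, and
$$\rho=\frac{d^2+(m+n)\,r\log(ed/r)}{mn}.$$
The upper bound uses an explicit projector construction, and a variant converges without an error floor at every batch size. The lower bound holds for randomized methods with exact gradients and unlimited memory, at every fixed size $mn\ge200$ and for arbitrarily small $\epsilon$.

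## 1 Introduction

The optimizer state of a large language model often does not fit on one GPU. Moving it to the CPU makes communication the bottleneck, while low-rank training restricts the update. LSP-Offload, due to Chen, Wang, Guan, Liu and Gibbons [1], combines the two ideas. It learns sparse matrices $P,Q$, sends only $P^\top GQ$ to the CPU, and applies an update $PSQ^\top$.

Theorem 1 of [1] guarantees approximate stationarity after $O\big(LF/((1-2\bar c^2\alpha^2)\epsilon)\big)$ iterations. Here $\alpha$ is an assumed bound on the relative projection error, and $\bar c^2$ is an assumed bound on the stable rank of that error. The theorem leaves open what a given budget $(d,r)$ can achieve.

In this paper, we answer this question up to absolute constants. Specifically, we construct sparse projectors that capture a fraction $\Omega(\rho)$ of every gradient. Moreover, we build a loss on which every sequence of such updates is slower than gradient descent by a factor $\Omega(1/\rho)$.

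Our contributions are as follows.

- We prove convergence in $O(LF/(\rho\epsilon))$ iterations with no assumption on the projectors. When relative error $\alpha<1$ is available, we replace $1-2\bar c^2\alpha^2$ by $1-\alpha^2$ and drop the stable-rank assumption (Theorem 1a).
- We give a gradient-dependent but unbiased update with the same leading term and no error floor, even at batch size one (Theorem 1b).
- We prove a matching lower bound. For $\rho\le1/8$, it holds even if each iteration may search over $P,S,Q$ using any finite number of exact queries. It also shows that learning the projectors gains a factor of exactly $\Theta(\rho mn/d^2)$ over drawing them in advance (Theorem 2).

## 2 Background and Related Work

**Subspace optimization.** GaLore [2] projects onto the leading $r$ singular vectors of the gradient. He et al. [3] show that it can fail under gradient noise, and prove convergence with large batches or with random projections. Jin et al. [4] analyze random subspaces with an inexact inner solver. Yang et al. [5] obtain convergence with gradient-dependent subspaces by adding the residual gradient to the step, so their update is not of the form $PSQ^\top$.

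For updates of that form, the best baselines we know are random coordinate blocks and rank-$r$ SVD. They capture fractions $d^2/(mn)$ and $r/\min(m,n)$ of the squared gradient norm.

**Sketching and compression.** Our construction combines the block layout of Kane and Nelson [6] with cross-polytope hashing [7]. Learning the nonzero positions of a sketch is studied in [8]. Once a compressor is known to be contractive or unbiased, the descent argument is standard [9, 10]. The new part of Theorem 1 is the projector and its analysis.

**Lower bounds.** Carmon et al. [11] prove that gradient descent is optimal in high dimension. Hidden-path constructions in low dimension go back to Vavasis [12] and Bubeck and Mikulincer [13], and a recursive version appears in [14]. Recent work establishes the optimality of gradient descent in fixed dimension [15, 16]. We claim neither that conclusion nor the hidden-path idea. Our contribution is the additional factor $1/\rho$.

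The lower bounds for compressed communication in [17] let an adversary choose the compressor. Here the method chooses it after seeing the full gradient.

**Polynomial families.** Zhang and Kileel [18] bound covering numbers of polynomial images. We derive the version we need from Warren's theorem [19], by the random-separation argument familiar from VC theory.

## 3 Motivation

Throughout, $1\le r\le d\le\min(m,n)$ and $N=mn$. Norms are Frobenius or Euclidean. The symbols $c,C$ denote positive absolute constants that may change between occurrences.

**Definition 1.** Matrices $P\in\mathbb R^{m\times d}$ and $Q\in\mathbb R^{n\times d}$ are *$(d,r)$-sparse projectors* if each row has at most $r$ nonzeros. Their *estimation bias* at $G$ is $\mathbf b^{P,Q}(G)=PP^\top GQQ^\top-G$. We write $\mathcal S$ for the set of all products $PSQ^\top$ with such $P,Q$ and $S\in\mathbb R^{d\times d}$.

The analysis in [1] makes three assumptions.

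- *Effectiveness:* $\|\mathbf b^{P,Q}(G)\|\le\alpha\|G\|$ at every check.
- *Boundedness:* sample gradients and their biases have norm below $\gamma$.
- *Sparse bias:* the Frobenius norm of the bias is below $\bar c$ times its spectral norm, where $2\bar c^2\alpha^2<1$.

The last assumption forces $\bar c>1$ and hence $\alpha^2<1/2$. For small $\rho$, typical gradients admit no projectors this accurate.

**Proposition 1.** *If $G$ has independent standard Gaussian entries, then with probability at least $0.99$, every $U\in\mathcal S$ satisfies $\|U-G\|^2\ge(1-C\rho)\|G\|^2$.*

Under strong compression, the assumptions therefore already fail for $\frac L2\|W-W^*\|^2$ with $W_0=0$ and a typical Gaussian $W^*$. This motivates a guarantee that remains valid when the relative error is close to one.

## 4 The Approach

We first describe the training algorithm and its convergence, and then show that its iteration count is optimal. All proofs are in the Appendix.

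### 4.1 Guaranteed Descent via Learned Sparse Projectors

Assume $m\ge n$, transposing if necessary. Let $b=\lfloor d/r\rfloor$, and let $\mu=\mathbb E\max_{j\le b}|\zeta_j|$ for independent standard Gaussians $\zeta_j$. The standard bounds $c\log(eb)\le\mu^2\le b$ give
$$\delta_0:=\max\Big\{\frac{d^2}{mn},\frac{r\mu^2}{6n}\Big\}\ge c\rho .$$

**Algorithm 1.**

*Function* Fit$(G)$:

1. Let $Q$ consist of $d$ distinct, uniformly random columns of $I_n$.
2. If $\delta_0=d^2/(mn)$, draw $P$ independently in the same way from $I_m$. Return $P$, $Q$ and $S=\delta_0^{-1}P^\top GQ$.
3. Otherwise set $Y=GQ$. Compute $V\in\mathbb R^{m\times d}$ with $V^\top V=I$ and $VV^\top Y=Y$. Denote its rows by $v_i$.
4. Draw a standard Gaussian $Z\in\mathbb R^{d\times d}$ with columns $Z_j$. Fix $r$ disjoint blocks of $b$ column indices.
5. For each row $i$ and each block, find the index $j$ in the block that maximizes $|\langle v_i,Z_j\rangle|$, and set $H_{ij}=\|v_i\|\operatorname{sign}\langle v_i,Z_j\rangle$. All other entries of $H\in\mathbb R^{m\times d}$ are zero.
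6. With $H_j$ the $j$th column, set $\lambda_j=\|H_j\|^2+d/b$ and $\Lambda=\operatorname{diag}(\sqrt{2\lambda_j})$. Return $P=H\Lambda^{-1}$, $Q$ and $S=\frac{n}{dr\mu}\Lambda Z^\top V^\top Y$.

*Function* Main: for $t=0,\dots,\tau-1$, let $G_t$ be the average of $B$ fresh independent sample gradients at $W_t$. Use one of two modes throughout.

- **Projected mode.** Take any candidate pair $P,Q$, for example the previous pair or one trained as in [1]. If $\|\mathbf b^{P,Q}(G_t)\|>\alpha\|G_t\|$, replace it by the pair from Fit$(G_t)$. Set $W_{t+1}=W_t-\eta PP^\top G_tQQ^\top$.
- **Unbiased mode.** Take $P,S,Q$ from Fit$(G_t)$ and set $W_{t+1}=W_t-\eta PSQ^\top$.

Each row of $H$ has at most one nonzero per block, so the projectors are $(d,r)$-sparse. Projected mode is the iteration analyzed in [1], with one batch used for both the check and the step.

**Convergence analysis of Algorithm 1.** Let $f=\mathbb E_{x\sim\mathcal D}f_x$.

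**Assumption 1 (Smoothness).** The gradient of $f$ is $L$-Lipschitz, and $f(W_0)-\inf f\le F$.

**Assumption 2 (Bounded variance).** For all $W$, $\mathbb E\nabla f_x(W)=\nabla f(W)$ and $\mathbb E\|\nabla f_x(W)-\nabla f(W)\|^2\le\sigma^2$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

*(a) In projected mode, with $0\le\alpha<1$, $\eta=1/(2L)$ and $\delta=\min\{\delta_0,1-\alpha^2\}$,*
$$\frac1\tau\sum_{t<\tau}\mathbb E\|\nabla f(W_t)\|^2\le\frac{4LF}{\delta\tau}+\frac{2\sigma^2}{\delta B}.$$
*If the candidate always passes the check, this holds with $\delta=1-\alpha^2$.*

*(b) In unbiased mode, with any $B\ge1$ and $\eta=\min\{\delta_0/L,\sqrt{2\delta_0FB/(L\sigma^2\tau)}\}$,*
$$\frac1\tau\sum_{t<\tau}\mathbb E\|\nabla f(W_t)\|^2\le\frac{2LF}{\delta_0\tau}+\sqrt{\frac{8LF\sigma^2}{\delta_0B\tau}}.$$

**Remark 1.** Take $\alpha^2\le1-\delta_0$. Both modes then reach accuracy $\epsilon$ in $O(LF/(\rho\epsilon))$ iterations. It suffices to take $B$ of order $1+\sigma^2/(\rho\epsilon)$ in (a), and $1+\sigma^2/\epsilon$ in (b).

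**Remark 2.** The proof in [1] does not account for the variance of the sample used in the step. Both bounds above include it.

### 4.2 A Matching Lower Bound for Every Schedule

Proposition 1 limits how well one update approximates one gradient. A method might still do better by taking long steps, storing past gradients, or optimizing within each subspace. The following model allows all of these.

**Definition 2.** In iteration $t$, a *sparse-subspace method* makes finitely many adaptive queries for exact values of $f$ and $\nabla f$ at points of $W_t+\mathcal S$. It then chooses $W_{t+1}\in W_t+\mathcal S$. After $\tau$ iterations it outputs an arbitrary matrix $\widehat W$. It may be randomized and has unlimited memory.

The method is *single-query* if it queries only $W_t$ in iteration $t$. It is *oblivious* if all pairs $(P_t,Q_t)$ are drawn before the first query, and the queries and move of iteration $t$ lie in $W_t+\{P_tSQ_t^\top:S\in\mathbb R^{d\times d}\}$.

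**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $mn\ge200$ and $0<\epsilon\le cLF$. Consider a sparse-subspace method, and suppose that $\rho\le1/8$ or that the method is single-query. If*
$$\tau\le\frac{cLF}{\rho\epsilon},$$
*then some $f$ satisfying Assumption 1 has $\mathbb E\|\nabla f(\widehat W)\|^2\ge2\epsilon$. For oblivious methods, the statement holds with $d^2/(mn)$ in place of $\rho$ throughout.*

**Remark 3.** With exact gradients, Algorithm 1 is single-query and may output a uniformly random iterate. Hence $\Theta(LF/(\rho\epsilon))$ is the optimal iteration count of single-query methods for all $d$ and $r$. For $\rho\le1/8$, it is also the optimal number of subspaces, however many steps are taken within each. Some restriction on $\rho$ is needed for the latter claim, since $\mathcal S$ is the whole space when $d=m=n$.

## 5 Evaluation

We evaluate the results by comparing guarantees. The table lists iteration counts for exact gradients, in units of $LF/\epsilon$.

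| Result | Iterations | Assumptions on projectors |
|---|---|---|
| Theorem 1 of [1] | $O(1/(1-2\bar c^2\alpha^2))$ | effectiveness, boundedness, sparse bias |
| Theorem 1a | $O(1/(1-\alpha^2))$ | effectiveness |
| Random coordinate blocks | $O(mn/d^2)$ | none |
| Rank-$r$ SVD at every step | $O(\min(m,n)/r)$ | none |
| Theorems 1 and 2 | $\Theta(1/\rho)$ | none |

**Comparison with LSP-Offload.** If the bound $\gamma$ in [1] is read in Frobenius norm, then $\sigma\le\gamma$. Under effectiveness, Theorem 1a needs batches of order $\gamma^2/((1-\alpha^2)\epsilon)$. This removes the factor $\bar c^2$ and the logarithm from the batch size required in [1].

**Comparison with low-rank methods.** For $m=n$, $r=1$ and $d=\lceil\sqrt n\rceil$, both baselines give $O(n)$, while the optimum is $\Theta(n/\log n)$. For $d=r$, the set $\mathcal S$ consists of all matrices of rank at most $r$. When $\rho\le1/8$, repeatedly training and merging rank-$r$ adapters therefore needs $\Omega(\min(m,n)LF/(r\epsilon))$ merges in the worst case.

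**The value of learning.** Random coordinate blocks attain the oblivious lower bound. Learning thus gains a factor $\Theta(1+(m+n)r\log(ed/r)/d^2)$. For square matrices and the choice $d=n/2$ recommended in [1], the rate is within a constant of gradient descent.

## 6 Limitation

The bounds are worst-case, and the constant in Theorem 2 is very small. We do not claim that the noise terms in Theorem 1 are optimal. As in the analysis of [1], we check the projectors at every step and do not treat Adam. Fit uses $O(md^2)$ arithmetic and $O(md)$ temporary storage, and we have not measured its running time.

## 7 Conclusion

A single quantity $\rho$ determines the worst-case cost of training with $(d,r)$-sparse projectors. Explicit projectors achieve a slowdown of $O(1/\rho)$ relative to gradient descent under standard assumptions, and no choice of projectors or steps improves on this order.

## Appendix

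### A Properties of Sparse Projectors

**Lemma 1.** *For every $G$, the output of* Fit$(G)$ *satisfies*
$$\mathbb E\|\mathbf b^{P,Q}(G)\|^2\le(1-\delta_0)\|G\|^2,\qquad\mathbb E[PSQ^\top]=G,\qquad\mathbb E\|PSQ^\top\|^2\le\|G\|^2/\delta_0 .$$

*Proof.* In line 2, each entry is retained with probability $\delta_0$, which gives all three claims. For the other branch, condition on $Q$. Write $v_i=\|v_i\|\hat v_i$ with $\hat v_i$ a unit vector, and note that $\sum_i\|v_i\|^2=d$.

Fix one block. Sums over $j$ below range over this block. Let $\omega_i=\operatorname{sign}\langle\hat v_i,Z_j\rangle Z_j$, where $j$ maximizes $|\langle\hat v_i,Z_j\rangle|$ in the block. The component of $\omega_i$ along $\hat v_i$ is distributed as $\max_{j\le b}|\zeta_j|$, whose variance is at most one by the Gaussian Poincaré inequality. The orthogonal component is an independent standard Gaussian on $\hat v_i^\perp$. Thus
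$$\mathbb E\omega_i=\mu\hat v_i,\qquad\operatorname{Cov}(\omega_i)\preceq I.\tag{1}$$
Put $\Pi=\sum_jH_jH_j^\top/\lambda_j$. The columns in a block have disjoint supports, so $0\preceq\Pi\preceq I$.

*Upper bound on $\mathbb E\Pi$.* Let $\chi:\mathbb R^b\to\mathbb R^b$ send a vector to the signed basis vector of its largest coordinate in absolute value. Almost everywhere, $\chi$ is odd and has norm one. For standard Gaussian vectors $\zeta,\zeta'$ with correlation $t$, its Hermite expansion therefore gives
$$\mathbb E\langle\chi(\zeta),\chi(\zeta')\rangle=\sum_{k\ge1}a_kt^k,\qquad a_k\ge0,\quad\sum_ka_k=1.$$
Let $\Gamma$ be the Gram matrix of the $\hat v_i$, and let $\circ$ denote the entrywise product. Then
$$\mathbb E\sum_jH_jH_j^\top=\sum_{k\ge1}a_k\,(VV^\top)\circ\Gamma^{\circ(k-1)}\preceq I.$$
The inequality holds because $(I-VV^\top)\circ\Gamma^{\circ(k-1)}\succeq0$ by the Schur product theorem, and $\Gamma$ has unit diagonal. Since $\lambda_j\ge d/b\ge r$, we get $\mathbb E\Pi\preceq I/r$.

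*Lower bound on $\mathbb E\Pi$.* For a unit vector $w\in\mathbb R^d$, (1) gives
$$\mathbb E\sum_j\langle H_j,Vw\rangle\langle Z_j,w\rangle=\sum_i\langle v_i,w\rangle\|v_i\|\,\mathbb E\langle\omega_i,w\rangle=\mu,$$
$$\mathbb E\sum_j\lambda_j\langle Z_j,w\rangle^2=d+\sum_i\|v_i\|^2\,\mathbb E\langle\omega_i,w\rangle^2\le2d+\mu^2\le3d.$$
By Cauchy–Schwarz, $(Vw)^\top\mathbb E[\Pi]\,Vw\ge\mu^2/(3d)$.

*Contraction.* The matrix $PP^\top$ is half the sum of $r$ independent copies of $\Pi$. Hence
$$\mathbb E(PP^\top)^2=\tfrac14\big(r\,\mathbb E\Pi^2+r(r-1)(\mathbb E\Pi)^2\big)\preceq\tfrac r2\mathbb E\Pi=\mathbb E[PP^\top].$$
The columns of $Y$ lie in the range of $V$, so
$$\mathbb E\|PP^\top Y-Y\|^2\le\|Y\|^2-\langle Y,\mathbb E[PP^\top]Y\rangle\le\Big(1-\frac{r\mu^2}{6d}\Big)\|Y\|^2.$$
The first claim follows from $\|\mathbf b^{P,Q}(G)\|^2=\|G\|^2-\|Y\|^2+\|PP^\top Y-Y\|^2$ and $\mathbb E_Q\|Y\|^2=(d/n)\|G\|^2$.

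*Unbiasedness.* We have $PSQ^\top=(n/d)\widehat YQ^\top$, where $\widehat Y=HZ^\top V^\top Y/(r\mu)$. Row $i$ of $HZ^\top$ is $\|v_i\|$ times a sum of $r$ independent copies of $\omega_i^\top$. By (1) and $r\mu^2\le d$,
$$\mathbb E\widehat Y=Y,\qquad\mathbb E\|\widehat Y\|^2\le\Big(1+\frac d{r\mu^2}\Big)\|Y\|^2\le\frac{2d}{r\mu^2}\|Y\|^2 .$$
Averaging over $Q$ shows that $PSQ^\top$ has mean $G$ and second moment at most $2n\|G\|^2/(r\mu^2)\le\|G\|^2/\delta_0$. ∎

Say that a set has *complexity $k$* if it is closed under multiplication by real scalars and is a union of at most $e^k$ images of polynomial maps, each of degree at most three in at most $k$ variables. Complexities add under Minkowski sums and are preserved by linear maps. A subspace of dimension at most $k$ has complexity $k$.

The set $\mathcal S$ has complexity $\rho N$. Indeed, there are $\binom dr^{m+n}\le(ed/r)^{(m+n)r}$ choices of supports, each leaving $d^2+(m+n)r$ variables.

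**Lemma 2.** *For $0<\theta\le1$, the unit vectors in a set of complexity $k$ have a $\theta$-net of unit vectors of size at most $(400/\theta)^{2k}$.*

*Proof.* Warren's theorem [19] states that $M\ge p$ real polynomials of degree at most $D$ in $p$ variables realize at most $(4eDM/p)^p$ sign patterns in $\{\pm1\}^M$.

Consider one polynomial image with $p\le k$ variables. Take $s\ge2$ normalized nonzero points of it with pairwise distances at least $\theta$. A uniformly random hyperplane through the origin separates a given pair with probability at least $\theta/\pi$. By a union bound, some $M=\max\{p,\lceil2\pi\theta^{-1}\log s\rceil\}$ hyperplanes separate all pairs and contain none of the points.

Put $\lambda=(\log s)/p$. Warren's theorem and $\lambda\le e^{\lambda/2}$ give
$$e^\lambda\le12e(1+2\pi\lambda/\theta)\le240\,e^{\lambda/2}/\theta .$$
Thus $s\le(240/\theta)^{2p}$. A maximal separated set is a net. Taking the union over at most $e^k$ images finishes the proof. ∎

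**Lemma 3.** *Let $N\ge200$, let $\mathcal C\subset\mathbb R^{N-1}$ have complexity $N/8+3$, and let $u$ be a uniformly random unit vector in $\mathbb R^{N-1}$. Then $\Pr[\operatorname{dist}(u,\mathcal C)<\theta]\le(C\theta)^{100}$ for all $\theta>0$.*

*Proof.* We may assume $\theta\le1/3$. On this event, $u$ is within $2\theta$ of a unit vector of $\mathcal C$, and so within $3\theta$ of a point of the net. A spherical cap of chordal radius $3\theta$ has measure at most $(3\theta)^{N-2}$. The probability is therefore at most
$$(400/\theta)^{N/4+6}(3\theta)^{N-2}\le(C\theta)^{N/2}.$$
It is also at most one, and $N/2\ge100$. ∎

*Proof of Proposition 1.* Let $X(G)=\sup\{\langle G,U\rangle:U\in\mathcal S,\|U\|=1\}\ge0$. Dudley's entropy bound and Lemma 2 give
$$\mathbb EX(G)\le C\int_0^1\sqrt{2\rho N\log(400/\theta)}\,d\theta\le C\sqrt{\rho N}.$$
The norm and direction of $G$ are independent, and $\mathbb E\|G\|\ge c\sqrt N$. Hence $\mathbb E[X(G)/\|G\|]\le C\sqrt\rho$. Now apply Markov's inequality and the identity $\operatorname{dist}(G,\mathcal S)^2=\|G\|^2-X(G)^2$. ∎

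### B Proof of Theorem 1

Write $\mathbb E_t$ for expectation given the history before iteration $t$.

(a) Let $U=PP^\top G_tQQ^\top$ and $\xi=G_t-\nabla f(W_t)$. Smoothness, $\eta=1/(2L)$ and $\langle\xi,U\rangle\le\|\xi\|^2+\|U\|^2/4$ give
$$f(W_{t+1})\le f(W_t)-\tfrac\eta2\big(\|G_t\|^2-\|U-G_t\|^2\big)+\eta\|\xi\|^2 .$$
If the candidate passes, the bracket is at least $(1-\alpha^2)\|G_t\|^2$. Otherwise, its expectation over Fit is at least $\delta_0\|G_t\|^2$ by Lemma 1. Since $\mathbb E_t\|G_t\|^2\ge\|\nabla f(W_t)\|^2$,
$$\mathbb E_tf(W_{t+1})\le f(W_t)-\tfrac{\eta\delta}2\|\nabla f(W_t)\|^2+\eta\sigma^2/B.$$
Summing over $t$ proves both statements.

(b) By Lemma 1 and smoothness,
$$\mathbb E_tf(W_{t+1})\le f(W_t)-\eta\|\nabla f(W_t)\|^2+\frac{L\eta^2}{2\delta_0}\Big(\|\nabla f(W_t)\|^2+\frac{\sigma^2}B\Big).$$
For $\eta\le\delta_0/L$, summing bounds the average by $2F/(\eta\tau)+L\eta\sigma^2/(\delta_0B)$. Substituting $\eta$ proves the claim. ∎

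### C Proof of Theorem 2

We build a function whose gradient is large except near the end of a random path with $K$ steps. We then show that searching an entire translated set of complexity $N/8$ advances only $O(1)$ steps along the path on average. Such a set contains everything reachable in $\lfloor1/(8\rho)\rfloor$ iterations. Notation introduced in this section is local to it.

#### C.1 The path

Write points of $\mathbb R^N$ as $x=(z,y)\in\mathbb R\times\mathbb R^{N-1}$. Let $q_0=1$, and let $q_{h+1}$ be the least power of two that is at least $2^{20}q_h^{5/4}$. Set
$$\ell_h=2^{-h}q_h,\qquad w_h=q_h^{4/5}.$$
Then $q_{h+1}<2^{21}q_h^{5/4}$, $\ell_{h+1}\ge2\ell_h$, $2\ell_h\le w_{h+1}$ and $w_h\le q_h^{19/20}\le\ell_h\le q_h$.

Put $[i]_h=q_h\lfloor i/q_h\rfloor$. For $i\ge1$, define the *level* $\nu(i)=\max\{h:q_h\mid i\}$ and the *parent* $\pi(i)=[i]_{\nu(i)+1}<i$. Draw independent uniform unit vectors $u_1,u_2,\ldots\in\mathbb R^{N-1}$. Define $p_0=0$ and $p_i=(z_i,y_i)$ by
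$$z_i=z_{i-1}+22\ell_{\nu(i)},\qquad y_i=y_{\pi(i)}+\ell_{\nu(i)}u_i.$$

Following parents from $i$ reaches $[i]_h$ through distinct levels below $h$. Therefore
$$\|y_i-y_{[i]_h}\|\le\sum_{k<h}\ell_k\le w_h.\tag{2}$$
Since $[i-1]_{\nu(i)+1}=\pi(i)$, the first inequality of (2) gives $\|y_{i-1}-y_{\pi(i)}\|\le2\ell_{\nu(i)}$. Hence
$$\|y_i-y_{i-1}\|\le3\ell_{\nu(i)},\qquad22\le\|p_i-p_{i-1}\|\le23\ell_{\nu(i)}.\tag{3}$$
We also have
$$\sum_{t=1}^s\ell_{\nu(a+t)}\le\sum_k\frac{s\ell_k}{q_k}=2s\qquad\text{if }a=0,\text{ or if }q_h\mid a\text{ and }s<q_h,\tag{4}$$
because $\nu(a+t)=\nu(t)$ in these cases.

For $j\ge1$ with $k=\nu(j)$, let $T_j$ be the closed $2w_k$-neighborhood of the segment $[z_j,z_{j+q_k-1}]\times\{y_j\}$. Define
$$D_j=\operatorname{conv}(\{p_{j-1}\}\cup T_j),\qquad D_0=\mathbb R^N.$$
The $z_i$ are deterministic, so $D_j$ depends only on $u_1,\dots,u_j$.

Call $(z,y)$ *forward* if $\|y\|\le z/4$. The forward vectors form a convex cone with half-angle below $15^\circ$, which contains each $p_i-p_{i-1}$. For $j\ge1$ and $k=\nu(j)$, we have three facts.

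- **(G1)** If $j\le i<j+q_k$, then $D_j$ contains the ball of radius $w_k$ about $p_i$. This follows from (2).
- **(G2)** For $v\in D_j$, the vector $v-p_{j-1}$ is forward and has norm at most $70q_k$. By convexity it suffices to check $v\in T_j$. The first coordinate is then at least $20\ell_k$, and the rest has norm at most $5\ell_k$. By (3) and (4), the total norm is at most $23\ell_k+44q_k+2w_k$.
- **(G3)** If $z\ge z_{j+q_k}$, then $\operatorname{dist}((z,y),D_j)\ge22\ell_k-2w_k\ge20w_k$. This uses $\nu(j+q_k)\ge k$.

#### C.2 The function

Fix an integer $K\ge1$, and let $A=2^{29}\cdot10^4$. Set $\psi(s)=s$ for $s\ge1/A$, and $\psi(s)=As^2/2+1/(2A)$ for $0\le s\le1/A$. This function is $1$-Lipschitz, and $s\le\psi(s)\le s+1/(2A)$. Define
$$\beta_0=0,\qquad\beta_j=\beta_{j-1}-\|p_j-p_{j-1}\|-1,$$
$$\varphi_j(x)=\beta_j+\psi(\|x-p_j\|)+A\operatorname{dist}(x,D_j)^2,\qquad\Phi_i=\min_{0\le j\le i}\varphi_j,\qquad\Phi=\Phi_K.$$
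Each $\varphi_j$ is convex and has a $3A$-Lipschitz gradient. For $j\ge1$, we have $\varphi_j(p_{j-1})=\beta_{j-1}-1$. Call $j\le K$ *active* at $x$ if $\varphi_j(x)=\Phi(x)$.

**Lemma 4.** *If $j\ge1$ and $j'\le j$ are active at $x$, then*
$$\operatorname{dist}(x,D_{j'})\le\tfrac1{100}(1+\|x-p_{j-1}\|)^{4/5}.\tag{5}$$
*Moreover, $\operatorname{dist}(x,D_j)<w_{\nu(j)}$.*

*Proof.* Let $R=\|x-p_{j-1}\|$, let $h$ be least with $w_h\ge R$, and put $a=[j-1]_h$. Then $x\in D_a$, either by (G1) or because $a=0$. By (3) and (4), $\beta_a-\beta_{j-1}\le48q_h$ and $\|p_{j-1}-p_a\|\le46q_h$. Consequently,
$$\Phi(x)\le\varphi_a(x)\le\beta_{j-1}+96q_h\le\beta_{j-1}+2^{28}(1+R)^{8/5}.$$
For the last step, either $q_h=1$, or $w_{h-1}<R$ and so $q_h<2^{21}R^{25/16}$.

On the other hand, $\beta_{j'}+\psi(\|x-p_{j'}\|)\ge\beta_{j-1}-1-R$. For $j'<j$ this follows from the monotonicity of $\beta$, and for $j'=j$ from the triangle inequality. Thus $A\operatorname{dist}(x,D_{j'})^2\le2^{29}(1+R)^{8/5}$, which is (5).

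Let $\Delta=\operatorname{dist}(x,D_j)$ and $k=\nu(j)$. We use the inequality
$$(s+\Delta)^{4/5}\le s^{4/5}+\Delta\qquad(s\ge1,\ \Delta\ge0).\tag{6}$$
With (5) and (G2), it gives $100\Delta\le(71q_k+\Delta)^{4/5}\le71w_k+\Delta$. Hence $\Delta<w_k$. ∎

**Lemma 5.** *If $K$ is not active at $x$, then every convex combination of the active gradients $\nabla\varphi_j(x)$ has norm at least $1/2$.*

*Proof.* Every active $j$ has $\|x-p_j\|>1/A$. Otherwise $\varphi_{j+1}(x)\le\beta_j-1+2/A<\varphi_j(x)$.

Let $i$ be the largest active index. If it is the only one, then $p_i\in D_i$ gives $\langle\nabla\varphi_i(x),x-p_i\rangle\ge\|x-p_i\|$, and we are done. Otherwise put $R=\|x-p_{i-1}\|$. We show that $R>0$ and that every active $j$ satisfies
$$\varphi_j(p_{i-1})\le\Phi(x)-R/2.\tag{7}$$
By convexity, (7) gives $\langle\nabla\varphi_j(x),(x-p_{i-1})/R\rangle\ge1/2$ for all active $j$, which proves the lemma.

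*Case $j=i-1$.* Here $R>1/A$ and $\varphi_j(x)\ge\beta_j+R$, whereas $\varphi_j(p_j)=\beta_j+1/(2A)$. This gives (7).

*Case $j<i-1$.* First, $R>1$. Otherwise (G1) gives $\varphi_{i-1}(x)\le\beta_{i-1}+1<\beta_j$, so $j$ is not active.

By (5), $\operatorname{dist}(x,D_i)\le R/2$. By (G2), $x-p_{i-1}$ is then within angle $30^\circ$ of a nonzero forward vector. So it has positive first coordinate, and it makes an angle of at most $60^\circ$ with the forward vector $p_{i-1}-p_j$. It follows that
$$\|x-p_j\|\ge\|p_{i-1}-p_j\|+R/2.$$

Next, $p_{i-1}\in D_j$. This is clear for $j=0$. For $j\ge1$, the inequality $i-1\ge j+q_{\nu(j)}$ would give $\operatorname{dist}(x,D_j)\ge20w_{\nu(j)}$ by (G3), contradicting Lemma 4. So (G1) applies. Therefore $\varphi_j(p_{i-1})=\beta_j+\|p_{i-1}-p_j\|\le\varphi_j(x)-R/2$.

*Case $j=i$.* Take an active $j'<i$. Then $\varphi_i(p_{i-1})=\beta_{i-1}-1\le\varphi_{j'}(p_{i-1})$, and (7) follows from the previous cases. ∎

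We smooth by sup-convolution, as in Lasry and Lions [20]. With $M=6A$, define
$$f_i(x)=\max_{x'}\Big\{\Phi_i(x')-\frac M2\|x-x'\|^2\Big\}\qquad(0\le i\le K),$$
$$\Omega_j=\big\{x:\operatorname{dist}(x,D_j)\le\tfrac12(1+\|x-p_{j-1}\|)^{4/5}\big\}\qquad(1\le j\le K).$$
Both $f_i$ and $\Omega_i$ depend only on $u_1,\dots,u_i$.

**Lemma 6.**

1. *Each $f_i$ has an $M$-Lipschitz gradient, and $f_i(0)-\inf f_i\le49K$.*
2. *If $x\notin\Omega_K$, then $\|\nabla f_K(x)\|\ge1/2$.*
3. *If $x\notin\bigcup_{j>i}\Omega_j$, then $f_K(x)=f_i(x)$ and $\nabla f_K(x)=\nabla f_i(x)$.*

*Proof.* The function $\Phi_i-\frac{3A}2\|\cdot\|^2$ is a minimum of concave functions, and so is concave. Hence the maximand is strongly concave in $x'$ and has a unique maximizer $\hat x$.

The function $f_i+\frac M2\|\cdot\|^2$ is a supremum of affine functions, and so is convex. The quadratic form $\frac M2(\|x-x'\|^2+\|x\|^2)-\frac{3A}2\|x'\|^2$ is positive semidefinite. Thus $f_i-\frac M2\|\cdot\|^2$ is a partial maximum of a jointly concave function, and so is concave. These two properties imply that $f_i$ is differentiable with an $M$-Lipschitz gradient.

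Also, $f_i\ge\Phi_i\ge\beta_K\ge-48K$ by (3) and (4), and $f_i(0)\le1$ because $\Phi_i\le\varphi_0$. This proves part 1.

Now let $\hat x$ be the maximizer for $f_K(x)$. The optimality condition gives
$$\nabla f_K(x)=M(\hat x-x)\in\operatorname{conv}\{\nabla\varphi_j(\hat x):j\text{ active at }\hat x\}.\tag{8}$$
Suppose the largest active index at $\hat x$ is $j\ge1$, and put $E=\frac1{100}(1+\|\hat x-p_{j-1}\|)^{4/5}$. By (5), each active gradient has norm at most $1+2AE\le3AE$. So (8) gives $\|x-\hat x\|\le E/2$. Consequently,
$$\operatorname{dist}(x,D_j)\le3E/2,\qquad1+\|\hat x-p_{j-1}\|\le2(1+\|x-p_{j-1}\|),$$
and therefore $x\in\Omega_j$.

In part 2, $K$ is thus not active at $\hat x$, so Lemma 5 and (8) apply. In part 3, no index above $i$ is active at $\hat x$, so $\Phi=\Phi_i$ near $\hat x$. Then $\hat x$ is a local maximizer in the definition of $f_i(x)$, and by concavity it is the global one. The values agree, and both gradients equal $M(\hat x-x)$. ∎

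#### C.3 Later parts of the path are hidden

A *search set* is a set $X+\mathcal C$, where $X\in\mathbb R^N$ and $\mathcal C$ has complexity $N/8$.

**Lemma 7.** *Let $\mathcal A$ be a search set determined by $u_1,\dots,u_i$. For $i+2\le j\le K$,*
$$\Pr[\mathcal A\cap\Omega_j\ne\emptyset]\le C\,2^{100\nu(j)}(j-i)^{-4}.$$

*Proof.* Put $k=\nu(j)$, and choose $h$ with $q_h\le j-i-1<q_{h+1}$. If $h=0$, the claim holds for large $C$, so assume $h\ge1$. Let $a=[j-1]_h$. Then $i<a<j$ and $\nu(a)\ge h$. Suppose $x=(z,y)\in\Omega_j$.

*Case 1: $\|y-y_{j-1}\|\le q_h^{9/10}$.* By (2), $\|y-y_a\|\le2q_h^{9/10}$. Since $y_a=y_{\pi(a)}+\ell_{\nu(a)}u_a$ and $\ell_{\nu(a)}\ge q_h^{19/20}$,
$$\operatorname{dist}\big(u_a,\operatorname{span}(y,y_{\pi(a)})\big)\le2q_h^{-1/20}.$$

*Case 2: $\|y-y_{j-1}\|>q_h^{9/10}$.* Write the point of $D_j$ nearest to $x$ as $p_{j-1}+s(v-p_{j-1})$, with $v\in T_j$ and $s\in[0,1]$. Put $t=sq_k$ and $\Delta=\operatorname{dist}(x,D_j)$.

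By (G2), $\|x-p_{j-1}\|\le70t+\Delta$. The definition of $\Omega_j$ and (6) give $\Delta\le(1+70t)^{4/5}$. Since $sw_k\le t^{4/5}$,
$$\|y-(1-s)y_{j-1}-sy_j\|\le2sw_k+\Delta\le3(1+70t)^{4/5}.\tag{9}$$
With (3), this implies $q_h^{9/10}<3+213t$. As $q_h\ge2^{20}$, we obtain $t\ge q_h^{9/10}/216\ge1$. Substituting $sy_j=sy_{\pi(j)}+2^{-k}tu_j$ in (9) gives
$$\operatorname{dist}\big(u_j,\operatorname{span}(y,y_{j-1},y_{\pi(j)})\big)\le C2^kt^{-1/5}\le C2^kq_h^{-1/20}.$$

Because $j-i\le q_{h+1}<2^{21}q_h^{5/4}$, the distance in either case is less than $\theta=C2^k(j-i)^{-1/25}$.

Write $\mathcal A=X+\mathcal C$, and let $\mathcal Y$ be the projection of $\mathbb RX+\mathcal C$ onto the $y$ coordinates. If $\mathcal A$ meets $\Omega_j$, then
$$\operatorname{dist}(u_a,\mathcal Y+\mathbb Ry_{\pi(a)})<\theta\quad\text{or}\quad\operatorname{dist}(u_j,\mathcal Y+\mathbb Ry_{j-1}+\mathbb Ry_{\pi(j)})<\theta .$$
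Both sets have complexity $N/8+3$. The first is determined by $u_1,\dots,u_{a-1}$, and the second by $u_1,\dots,u_{j-1}$. Applying Lemma 3 conditionally bounds the probability of each event by $(C\theta)^{100}$. ∎

Consider a deterministic procedure that runs in *rounds*. At the start of round $t$ it selects a search set $\mathcal A_t$ based on earlier answers. It then makes finitely many adaptive value and gradient queries inside $\mathcal A_t$.

**Lemma 8.** *There is an absolute constant $C_*$ such that, when the procedure runs on $f_K$, with probability at least $1/2$ no $\mathcal A_t$ with $t<K/(2C_*)$ meets $\Omega_K$.*

*Proof.* Let $J(\mathcal A)$ be the largest $j\le K$ with $\mathcal A\cap\Omega_j\ne\emptyset$, or zero if there is none. Define the progress by
$$I_0=0,\qquad I_t=\max\{I_{t-1}+1,J(\mathcal A_t)\}.$$

For each $0\le i<K$, also run the procedure on $f_i$, computing progress from $\Omega_1,\dots,\Omega_i$ only. Let $\mathcal A^{(i)}$ be the search set selected immediately after this progress is first at least $i$. It is determined by $u_1,\dots,u_i$. Put $\xi_i=\max\{1,J(\mathcal A^{(i)})-i\}$. By Lemma 7,
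$$\mathbb E\sum_{i<K}\xi_i^2\le K+C\sum_{j\le K}2^{100\nu(j)}\sum_{s\ge2}s^{-2}\le K+CK\sum_h\frac{2^{100h}}{q_h}\le C_*K.$$
The last series converges because $q_h$ grows doubly exponentially. By Markov's inequality, $\sum_i\xi_i^2\le2C_*K$ with probability at least $1/2$.

Suppose that $I_t=i<K$ in the run on $f_K$. Then $\mathcal A_1,\dots,\mathcal A_t$ miss every $\Omega_j$ with $j>i$. By Lemma 6(3), the runs on $f_K$ and $f_i$ have the same answers and the same progress through round $t$. Progress is strictly increasing, so $\mathcal A_{t+1}=\mathcal A^{(i)}$ and $I_{t+1}-I_t=\xi_i$.

Let $t_*$ be the first round with $I_{t_*}\ge K$. The indices $I_0,\dots,I_{t_*-1}$ are distinct, so Cauchy–Schwarz gives
$$K^2\le\Big(\sum_{t<t_*}\xi_{I_t}\Big)^2\le t_*\sum_{i<K}\xi_i^2.$$
On the event above, $t_*\ge K/(2C_*)$. No search set before round $t_*$ meets $\Omega_K$. ∎

#### C.4 Completing the proof

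Let $K=\lfloor LF/(784M\epsilon)\rfloor$, which is at least one if the constant $c$ in the theorem is small. Define
$$f(W)=\frac{16M\epsilon}L\,f_K\Big(\frac{L\operatorname{vec}(W-W_0)}{4M\sqrt\epsilon}\Big).$$
By Lemma 6, $f$ satisfies Assumption 1, and $\|\nabla f(W)\|^2\ge4\epsilon$ whenever the argument of $f_K$ lies outside $\Omega_K$. The same rescaling of each $f_i$ also satisfies Assumption 1, so the auxiliary runs in Lemma 8 are well defined. The change of variables preserves search sets.

Fix the method's random seed, and divide its run into rounds.

- If $\rho\le1/8$, a round consists of $s=\lfloor1/(8\rho)\rfloor\ge1/(16\rho)$ iterations. Its queries lie in the starting iterate plus the $s$-fold Minkowski sum of $\mathcal S$. That sum has complexity $s\rho N\le N/8$.
- If $\rho>1/8$ and the method is single-query, each iteration is a round with search set $\{W_t\}$.

Append a round with search set $\{\widehat W\}$, and repeat it forever. This round first occurs at an index at most $16\rho\tau+2$. If $c$ is small enough, the hypotheses $\epsilon\le cLF$ and $\tau\le cLF/(\rho\epsilon)$ make this index smaller than $K/(2C_*)$.

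By Lemma 8, $\|\nabla f(\widehat W)\|^2\ge4\epsilon$ with probability at least $1/2$ over the $u_i$. Averaging over the seed and applying Fubini's theorem gives a fixed choice of the $u_i$ for which $\mathbb E\|\nabla f(\widehat W)\|^2\ge2\epsilon$.

For an oblivious method, fixing the seed fixes all the projectors. The queries of $s$ consecutive iterations then lie in a translate of a linear subspace of dimension at most $sd^2$. The same argument applies with $d^2/N$ in place of $\rho$. ∎
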